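\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Stein's Lemma for Interior States of Convex State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein's lemma, including the strong converse, is proved on every finite
dimensional compact convex state space. We assume that the null hypothesis is
an interior state, that copies are combined by a locally tomographic
composition rule, and that all tests are allowed. The error exponent is the
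regularized measured divergence. The proof also covers convex sets of
correlated alternatives that are closed under permutations and under replacing
a system by a fixed interior state. In contrast, for the minimal tensor product
the exponent equals the thermodynamic cost of formation for all pairs of
interior states only if the state space is a simplex.
\end{abstract}

\section{Introduction}

Information divergence tells how fast two hypotheses can be separated, how fast
the capital of a gambler can grow, and how much work it takes to bring a system
out of equilibrium. Harremo\"es \cite{Har} asked when such coincidences are
exact, and he proposed to study the question on general convex state spaces. He
found that only very special convex sets carry a Bregman divergence that
respects sufficiency, and he conjectured that under a symmetry assumption they
come from Jordan algebras. A related characterization was proved by Barnum and
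Hilgert \cite{BH}. One may then ask what is left of information divergence on
all the other convex sets. We will approach this through the operational
meaning of the divergence, without requiring the Bregman property.

In statistics the operational meaning is Stein's lemma \cite{Che}. Suppose that
a test based on $n$ observations must accept the hypothesis $\rho$ with
probability at least $1-\varepsilon$. Then the smallest probability
$\beta_\varepsilon$ of accepting it when $\sigma$ is true decays exponentially,
and the exponent is the divergence of $\rho$ from $\sigma$ for every
$\varepsilon\in(0,1)$. That a large $\varepsilon$ does not improve the exponent
is called the strong converse. For density matrices the lemma is due to Hiai
and Petz \cite{HP} and to Ogawa and Nagaoka \cite{ON}. A version with convex
sets of correlated alternatives was formulated by Brand\~ao and Plenio
\cite{BP}, and complete proofs were found only recently by Hayashi and Yamasaki
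\cite{HY} and by Lami \cite{Lami}.

In gambling the divergence is the optimal expected logarithm of the capital
when the odds are fair for $\sigma$ and the true distribution is $\rho$
\cite{Kelly}. If the gambler may choose which measurement to bet on, one gets
the measured divergence $D_M$, which makes sense on any convex set.

In thermodynamics $\sigma$ is the equilibrium state, and one asks for the cost
of forming many approximate copies of $\rho$. For probability vectors and
density matrices this cost equals the Stein exponent, which makes conversions
between pairs of states asymptotically reversible \cite{Mat,WW}.

Much less has been known for general state spaces. Short and Wehner \cite{SW}
proposed to define relative entropy as the Stein exponent in any theory where
the limit exists, and they remarked that the value might depend on
$\varepsilon$. In the limit $\varepsilon\to0$ a standard block argument gives
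the regularized measured divergence, see \cite{BHLP} for a far more general
result of this kind, but that argument gives no strong converse. Regula, Lami
and Wilde \cite{RLW} solved a postselected variant of the problem in general
theories. The ordinary problem was treated for Euclidean Jordan algebras by
Sonoda, Arai and Hayashi \cite{SAH}, who used spectral decompositions and
suggested that the Jordan structure is what makes the lemma work.

We will show that the lemma holds whatever the shape of the state space is. For
a finite dimensional state space, a locally tomographic composition rule with
all tests allowed, and an interior state $\rho$, we prove that
\[
\lim_{n\to\infty}-\frac1n\ln\beta_\varepsilon(\rho^{\otimes n}\Vert\sigma^{\otimes n})
=\lim_{n\to\infty}\frac1nD_M(\rho^{\otimes n}\Vert\sigma^{\otimes n})
\qquad\text{for all }\varepsilon\in(0,1).
\]
This is deduced from Theorem \ref{thm:stein}, which allows alternatives of the
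Brand\~ao--Plenio type. Under these assumptions the relation between statistics
and gambling is therefore exact. The relation to thermodynamics is more
fragile. For the minimal tensor product it holds for all pairs of interior
states if and only if the state space is a simplex (Theorem
\ref{thm:simplex}).

From Lami \cite{Lami} we borrow the idea of blurring a state with a small
fraction of copies of $\rho$, passing to a limit on the scale $n^{-1/2}$, and
varying the noise level. His argument uses purifications and Fock space, which
have no counterpart here. They are replaced by two estimates that use only
positivity. These show that, after a localization and a random displacement,
every state is close to a mixture of tensor powers, and that this mixture
hardly depends on the state. A weak test can then be made strong simply by
multiplying it by a constant.

\section{Independent copies of a state space}

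A \emph{state space} is a compact convex set $C$ of finite dimension $d\geq1$.
We regard it as the set of elements of trace 1 in a cone that spans a vector
space $V$. A \emph{test} is an affine map from a state space to $[0,1]$,
extended linearly, and a \emph{measurement} is a finite family of tests with
sum $\Tr$. Two states are \emph{mutually singular} if some test is 0 on one and
1 on the other. Interior always means relative interior. The trace on
$V^{\otimes n}$ is $\Tr^{\otimes n}$.

\begin{definition}
A \emph{composition rule} for $C$ is a sequence of closed convex cones
$P_n\subseteq V^{\otimes n}$, where $P_0=[0,\infty)$ and $P_1$ is the cone
generated by $C$, with the following properties.
\begin{enumerate}
\item $P_n$ is invariant under permutations of the factors.
\item If $\tau\in P_n$ and $s\in C$ then $\tau\otimes s\in P_{n+1}$.
\item If $\tau\in P_{n+1}$ and $\phi$ is a test on $C$ then
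$(\mathrm{id}^{\otimes n}\otimes\phi)(\tau)\in P_n$.
\item The tensor product of positive functionals on $P_n$ and $P_m$ is positive
on $P_{n+m}$.
\end{enumerate}
The state space of $n$ copies is $C_n=\{\tau\in P_n:\Tr(\tau)=1\}$.
\end{definition}

The requirement that joint states lie in $V^{\otimes n}$ is known as
\emph{local tomography}. The conditions say that systems can be reordered,
prepared and measured, and that separate groups can be measured independently.
The last condition is needed only for the existence of the limit
(\ref{eq:D}) below.

\begin{example}
In the \emph{minimal tensor product} $P_n$ is generated by the product states.
In the \emph{maximal tensor product} it consists of all tensors on which every
product of tests is non-negative. For complex density matrices the usual rule
of quantum mechanics lies between these two.
\end{example}

We write $x\leq y$ if $y-x\in P_n$, and we use the norm
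\[
\Vert z\Vert=\inf\{\Tr(z_+)+\Tr(z_-):z=z_+-z_-,\ z_\pm\in P_n\}.
\]
Every test satisfies $|T(z)|\leq\Vert z\Vert$. Permuting systems, discarding a
system and adding a system in a state from $C$ preserve the order and do not
increase the norm. The same is true of \emph{replacing} a system by $s\in C$,
which means discarding it and putting $s$ in its place.

\begin{definition}
The \emph{measured divergence} of two states $\pi,\tau\in C_n$ is
\[
D_M(\pi\Vert\tau)=\sup\sum_iT_i(\pi)\ln\frac{T_i(\pi)}{T_i(\tau)},
\]
where the supremum is over all measurements $(T_i)$ on $C_n$. For a compact set
$\mathcal F\subseteq C_n$ we put
\[
\beta_\varepsilon(\pi\Vert\mathcal F)=\min\Big\{\max_{\tau\in\mathcal F}T(\tau):
T\text{ is a test on }C_n\text{ and }T(\pi)\geq1-\varepsilon\Big\}.
\]
\end{definition}

\section{Two estimates for symmetric states}

In this section and the next we fix a composition rule and an interior state
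$\rho\in C$. Choose a basis $h_1,\dots,h_d$ of the kernel of $\Tr$, and use it
to identify this kernel with Euclidean space $\R^d$. We scale the basis so that
$\rho+\xi\in C$ when $|\xi|\leq1$. Linear functionals $x_j$ on $V$ are defined by
\[
s=\Tr(s)\rho+\sum_jx_j(s)h_j .
\]
For $J=(j_1,\dots,j_k)$ let $h_J=h_{j_1}\otimes\dots\otimes h_{j_k}$, and let
$x_J:V^{\otimes n}\to V^{\otimes(n-k)}$ apply $x_{j_1},\dots,x_{j_k}$ to the
first $k$ factors. Similarly $w_J=w_{j_1}\cdots w_{j_k}$ and
$\partial_J=\partial_{j_1}\cdots\partial_{j_k}$.

Choose a simplex with vertices $\rho+v_0,\dots,\rho+v_d$ that contains $C$. Its
barycentric coordinates $\phi_0,\dots,\phi_d$ form a measurement on $C$, which
we call the \emph{reference measurement}. Its $i$th outcome is recorded as the
vector $v_i\in\R^d$, so the mean outcome in the state $s$ is
$(x_1(s),\dots,x_d(s))$. Put $b=\max|v_i|$.

We also fix $\delta\in(0,1)$ and $R>0$. The letter $K$ denotes constants that
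may depend on all these choices, but not on $n$, on $k$, or on the tests and
states of $C_n$ that appear.

The first estimate concerns the noise maps
\[
A_{t,\xi}(s)=\Tr(s)\Big(\rho+\frac{\xi}{\sqrt n}\Big)+t\sum_jx_j(s)h_j .
\]
We call $(t,\xi)$ \emph{admissible} if $0\leq t\leq1-\delta$ and
$|\xi|\leq\delta\sqrt n/2$. In that case $A_{t,\xi}$ keeps the system with
probability $t$ and replaces it by $\rho$ with probability $\delta/2$. With the
remaining probability $r\geq\delta/2$ it replaces the system by the state
$\rho+\xi/(r\sqrt n)$. In particular $A_{t,\xi}^{\otimes n}$ preserves $P_n$.

\begin{lemma}\label{lem:insert}
Let $T$ be a permutation invariant test on $C_n$ and let $(t,\xi)$ be
admissible. If $J$ has length $k\leq n$ and $z\in V^{\otimes(n-k)}$ then
\[
\big|T\big(h_J\otimes A_{t,\xi}^{\otimes(n-k)}z\big)\big|
\leq K^k\binom nk^{-1/2}\Vert z\Vert .
\]
\end{lemma}

\begin{proof}
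Let $s_1,s_2,\dots$ be independent and uniformly distributed on the $2d$ states
$\rho\pm h_j$. Then $\rho=\E[s_1]$ and $h_j=d\cdot\E[x_j(s_1)s_1]$. Hence the
symmetrization of $h_J\otimes\rho^{\otimes l}$ equals
\[
d^k\,\E[U\cdot s_1\otimes\dots\otimes s_{k+l}],
\]
where $U$ is the average of $x_{j_1}(s_{i_1})\cdots x_{j_k}(s_{i_k})$ over all
tuples of distinct indices in $\{1,\dots,k+l\}$. Grouping the tuples by their
underlying set shows that $U$ is an average of $\binom{k+l}k$ variables bounded
by 1. They are orthogonal because $\E[x_j(s_i)]=0$, so
$\E|U|\leq\binom{k+l}k^{-1/2}$.

Now condition on the random choices made by $A_{t,\xi}^{\otimes(n-k)}$, and let
$l$ be the number of systems for which the option of probability $\delta/2$ was
chosen. Up to a permutation the argument of $T$ is
$h_J\otimes\rho^{\otimes l}\otimes z'$ with $\Vert z'\Vert\leq\Vert z\Vert$. We
may symmetrize the first $k+l$ factors, so the absolute value of $T$ is at most
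$d^k\binom{k+l}k^{-1/2}\Vert z\Vert$. The variable $l$ is binomial with
parameters $n-k$ and $\delta/2$. The identity
$\binom{n-k}l\big/\binom{k+l}k=\binom n{k+l}\big/\binom nk$ gives
\[
\E\Big[\binom{k+l}k^{-1}\Big]\leq\Big(\frac2\delta\Big)^k\binom nk^{-1},
\]
and the lemma follows from the Cauchy--Schwarz inequality.
\end{proof}

The second estimate concerns a localization map $L$. Put
$m=\lceil\delta n\rceil$. Given $\tau\in C_n$, form
$\tau\otimes\rho^{\otimes2m}$ and permute the $n+2m$ systems at random. Apply
the reference measurement to the last $2m$ systems. Divide them into two blocks
with outcomes $v^{(1)},\dots,v^{(m)}$ and $\bar v^{(1)},\dots,\bar v^{(m)}$, and put
\[
Y=\frac{\sqrt n}m\sum_{i=1}^mv^{(i)},\qquad
\bar Y=\frac{\sqrt n}m\sum_{i=1}^m\bar v^{(i)} .
\]
Let $\mathcal E$ be the event $|\bar Y|\leq R$. We define $L\tau\in P_n$ as the
unnormalized state of the first $n$ systems on the event $\mathcal E$. The map
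$L$ is linear and positive, and $L\tau$ is symmetric with trace
$\Pr(\mathcal E)$.

Let $\mu_\tau$ be the distribution of $Y$ restricted to $\mathcal E$, so that
its total mass is $\Pr(\mathcal E)$. The outcomes are exchangeable. Therefore
the distribution of $Y-\bar Y$ is unchanged when the differences
$v^{(i)}-\bar v^{(i)}$ are given independent random signs. This implies
$\E[e^{w\cdot(Y-\bar Y)}]\leq\exp(2b^2|w|^2/\delta)$ for $w\in\R^d$. Summing
over $w\in\{-a,a\}^d$ we get
\begin{equation}\label{eq:tail}
\int e^{a|y|}\dd\mu_\tau(y)\leq2^d\exp\Big(aR+\frac{2db^2a^2}\delta\Big),\qquad a>0.
\end{equation}

\begin{lemma}\label{lem:extract}
If $\tau\in C_n$ and $J$ has length $k\leq n$ then
\[
\Vert x_JL\tau\Vert\leq K^k\binom nk^{-1/2}.
\]
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Since $\binom nk\leq(en/k)^k$, it is enough to prove
the bound $K^k(k/n)^{k/2}$ for $k\geq1$. Each $x_j$ is a combination of the
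tests $\phi_i$ with coefficients bounded by $b$, so
$\Vert x_JL\tau\Vert\leq b^k$. This settles the case $k>m$, where $k/n>\delta$.

Assume that $k\leq m$. Let $U_J$ be the average of
$v^{(i_1)}_{j_1}\cdots v^{(i_k)}_{j_k}$ over all tuples of distinct indices in
the first block. The event $\mathcal E$ involves only the second block, so on
$\mathcal E$ the state of the other $n+m$ systems is symmetric. Instead of
applying $x_{j_1},\dots,x_{j_k}$ to the first $k$ systems, we may therefore
discard these systems and apply the functionals to any $k$ systems of the first
block. Averaging over this choice writes $x_JL\tau$ as a sum over the outcomes
of the first block. Each term is $U_J$ times an element of $P_{n-k}$ whose trace
is the joint probability of that outcome and $\mathcal E$. Hence
\begin{equation}\label{eq:ustat}
\Tr(x_JL\tau)=\E[U_J1_{\mathcal E}],\qquad
\Vert x_JL\tau\Vert\leq\E[|U_J|1_{\mathcal E}].
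\end{equation}
For $w\in\mathbb C^d$ we have
\begin{equation}\label{eq:gen}
\prod_{i=1}^m\big(1+w\cdot v^{(i)}\big)=\sum_{k=0}^m\binom mk\sum_{|J|=k}U_Jw_J ,
\end{equation}
where $|J|$ is the length of $J$. Since $|1+z|\leq\exp(\mathrm{Re}\,z+|z|^2/2)$
and $m\leq n$, the product is bounded by $\exp(\sqrt{dk}\,|Y|+db^2k/2)$ on the
torus $|w_j|=\sqrt{k/m}$. As $U_J$ does not depend on the order of $J$, Cauchy's
estimate and $\binom mk\geq(m/k)^k$ give
\[
|U_J|\leq\Big(\frac km\Big)^{k/2}\exp\Big(\sqrt{dk}\,|Y|+\frac{db^2k}2\Big).
\]
Insert this in (\ref{eq:ustat}) and use (\ref{eq:tail}) with $a=\sqrt{dk}$.
\end{proof}

Together the two lemmas cancel a binomial coefficient, and this gives
analyticity in the noise level with bounds that do not depend on $n$.

\begin{proposition}\label{prop:analytic}
For a test $T$ on $C_n$ and a state $\tau\in C_n$ define the polynomials
\[
f_n(\xi)=T\big((\rho+\xi/\sqrt n)^{\otimes n}\big),\qquad
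F_n(t,\xi)=T\big(A_{t,\xi}^{\otimes n}L\tau\big).
\]
There is a connected open set $\mathcal U\subseteq\mathbb C$ containing
$[0,1-\delta]$ and independent of $n$, $T$ and $\tau$, such that for
$|\xi|\leq\delta\sqrt n/2$, $t\in\mathcal U$ and $|J|=k$,
\begin{equation}\label{eq:bounds}
|F_n(t,\xi)|\leq2,\qquad|\partial_Jf_n(\xi)|\leq K^k\sqrt{k!}\,.
\end{equation}
Furthermore
\begin{equation}\label{eq:taylor}
F_n(t,\xi)=\sum_{k=0}^nt^kM_{n,k}(\partial)f_n(\xi),\quad\text{where}\quad
M_{n,k}(w)=\frac{n^{k/2}}{k!}\sum_{|J|=k}\Tr(x_JL\tau)\,w_J .
\end{equation}
\end{proposition}

\begin{proof}
The arguments of $T$ are symmetric, so we may assume that $T$ is permutation
invariant. We have $A_{t+z,\xi}=A_{t,\xi}+z\sum_jh_jx_j$. Expanding the tensor
power gives
\[
F_n(t+z,\xi)=\sum_{k=0}^nz^k\binom nk\sum_{|J|=k}
T\big(h_J\otimes A_{t,\xi}^{\otimes(n-k)}x_JL\tau\big).
\]
For admissible $(t,\xi)$ the coefficient of $z^k$ is bounded by $K^k$ according
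to Lemmas \ref{lem:insert} and \ref{lem:extract}. So we can let $\mathcal U$
consist of the points at distance less than $1/(2K)$ from $[0,1-\delta]$. Next,
\[
\partial_Jf_n(\xi)=k!\binom nkn^{-k/2}\,
T\big(h_J\otimes(\rho+\xi/\sqrt n)^{\otimes(n-k)}\big).
\]
The bound on this derivative is Lemma \ref{lem:insert} with $t=0$. Putting $t=0$
in the expansion of $F_n$ gives (\ref{eq:taylor}).
\end{proof}

\section{Blurring on general convex sets}

Let $Z$ be a centered Gaussian vector in $\R^d$ with covariance matrix
\[
\Gamma=\frac1\delta\sum_{i=0}^d\phi_i(\rho)\,v_iv_i^{\mathsf T}.
\]
This matrix is positive definite because $\rho$ is interior. Let $X$ be
independent of $Z$ with density proportional to $e^{-\theta|\xi|}$, where
$\theta\in(0,1)$. Let $\chi_n$ be the indicator function of the ball
$|\xi|\leq\delta\sqrt n/2$. We define a positive linear map $B_n$ and an element
$\Omega_n\in P_n$ by
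\[
B_n\tau=\E\big[\chi_n(X+Z)\,A_{1-\delta,X+Z}^{\otimes n}L\tau\big],\qquad
\Omega_n=\E\big[\chi_n(X)\,(\rho+X/\sqrt n)^{\otimes n}\big].
\]
The next theorem says that after blurring no state is accepted by a test much
more often than $\rho^{\otimes n}$ is.

\begin{theorem}\label{thm:blur}
Let $\rho$ be interior and let $\delta,\eta\in(0,1)$. Then $R$ and $\theta$ can
be chosen such that
\[
T(B_n\tau)\leq(1+\eta)T(\Omega_n)+o(1),\qquad
T(B_n\rho^{\otimes n})\geq(1-\eta)T(\Omega_n)-o(1)
\]
as $n\to\infty$, uniformly over tests $T$ on $C_n$ and states $\tau\in C_n$.
\end{theorem}

\begin{proof}
For $\tau=\rho^{\otimes n}$ the outcomes are independent with mean zero, so
$\E|\bar Y|^2\leq b^2/\delta$. Choose $R$ such that
$\Pr(\mathcal E)\geq1-\eta/2$ for this state. Let $K_0$ be the right hand side
of (\ref{eq:tail}) for $a=1$, and choose $\theta$ such that
$\theta K_0\E[e^{|Z|}]\leq\eta/2$.

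It is enough to show that any sequence of tests $T_n$ and states $\tau_n$,
defined for infinitely many $n$, has a subsequence along which the inequalities
hold in the limit. For the second inequality we take $\tau_n=\rho^{\otimes n}$.
Let $f_n$ and $F_n$ be as in Proposition \ref{prop:analytic}. By
(\ref{eq:bounds}) and the Arzel\`a--Ascoli theorem we may assume that $f_n$
converges locally uniformly, with all derivatives, to a function
$f:\R^d\to[0,1]$ whose derivatives are bounded. By (\ref{eq:tail}) we may assume
that $\mu_{\tau_n}$ converges weakly, without loss of mass, to a measure $\mu$
that also satisfies (\ref{eq:tail}).

\emph{Step 1. Convergence of $F_n$.} The relative frequency of the outcome $v_i$
in the first block equals $\phi_i(\rho+Y/\sqrt n)$. For bounded $Y$ and bounded
$w\in\mathbb C^d$ a second order expansion of the logarithm therefore gives,
uniformly,
\[
\prod_{i=1}^m\Big(1+\frac{\sqrt n}m\,w\cdot v^{(i)}\Big)
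=\exp\Big(w\cdot Y-\frac12w\cdot\Gamma w\Big)+o(1).
\]
For all $Y$ the product is bounded by $\exp(|w||Y|+b^2|w|^2/(2\delta))$, which is
uniformly integrable on $\mathcal E$ by (\ref{eq:tail}). Its expectation on
$\mathcal E$ thus converges, locally uniformly in $w$, to the entire function
\[
M(w)=\int\exp\Big(w\cdot y-\frac12w\cdot\Gamma w\Big)\dd\mu(y).
\]
By (\ref{eq:ustat}) and (\ref{eq:gen}) the homogeneous part of degree $k$ of that
expectation is $k!\binom mkm^{-k}M_{n,k}(w)$. Hence $M_{n,k}$ converges to the
homogeneous part $M_k$ of $M$.

For fixed $\xi$ the functions $F_n(\cdot,\xi)$ are eventually bounded by 2 on
$\mathcal U$, and by (\ref{eq:taylor}) their Taylor coefficients at 0 converge.
By Vitali's theorem they converge on $\mathcal U$ to a holomorphic function
$F(\cdot,\xi)$ that is bounded by 2 and has Taylor coefficients
$M_k(\partial)f(\xi)$.

\emph{Step 2. The limit is a mixture of tensor powers.} We claim that
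\begin{equation}\label{eq:mixture}
\E[F(t,\xi+Z)]=\int\E\Big[f\big(\xi+ty+\sqrt{1-t^2}\,Z\big)\Big]\dd\mu(y),
\qquad0\leq t\leq1-\delta .
\end{equation}
Put $\psi(\xi,a)=\E[f(\xi+\sqrt a\,Z)]$. The left hand side of
(\ref{eq:mixture}) is holomorphic on $\mathcal U$ with Taylor coefficients
$M_k(\partial)\psi(\xi,1)$. The right hand side equals
$\int\psi(\xi+ty,1-t^2)\dd\mu(y)$.

Since $\psi$ is the convolution of a bounded function with a Gaussian kernel, it
extends holomorphically to $\xi\in\mathbb C^d$ and $\mathrm{Re}\,a>0$. When $a$
stays in a compact subset of this half plane there is a constant $c$ such that
$|\psi(\xi,a)|\leq c\exp(c|\mathrm{Im}\,\xi|^2)$. By (\ref{eq:tail}) the integral
$\int e^{\kappa|y|^2}\dd\mu$ is finite for some $\kappa>0$. Hence the right hand
side is also holomorphic in a neighborhood of $[0,1-\delta]$. The heat equation
$\partial_a\psi=\frac12(\partial\cdot\Gamma\partial)\psi$ shows that its Taylor
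series at $t=0$ is
\[
\int\exp\Big(t\,y\cdot\partial-\frac{t^2}2\,\partial\cdot\Gamma\partial\Big)
\psi(\xi,1)\dd\mu(y)=\sum_kt^kM_k(\partial)\psi(\xi,1),
\]
where the exponential is read as a formal power series in $t$. The two sides
have the same Taylor series, so (\ref{eq:mixture}) follows by analytic
continuation.

\emph{Step 3. The displacement $X$ hides the mixture.} Put $t=1-\delta$. Let
$\nu$ be the distribution of $ty+\sqrt{1-t^2}\,Z$ when $y$ is weighted by $\mu$,
so that $\nu$ and $\mu$ have the same mass. Dominated convergence and
(\ref{eq:mixture}) give
\[
T_n(B_n\tau_n)\to\int\E[f(X+w)]\dd\nu(w),\qquad T_n(\Omega_n)\to\E[f(X)].
\]
Since $f\geq0$, the form of the density of $X$ implies that
\[
e^{-\theta|w|}\,\E[f(X)]\leq\E[f(X+w)]\leq e^{\theta|w|}\,\E[f(X)].
\]
We have $|e^{\pm\theta|w|}-1|\leq\theta e^{|w|}$ and
$\int\theta e^{|w|}\dd\nu\leq\theta K_0\E[e^{|Z|}]\leq\eta/2$. The mass of $\nu$
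is at most 1, and it is at least $1-\eta/2$ when $\tau_n=\rho^{\otimes n}$. Both
inequalities follow.
\end{proof}

\section{Information divergence and sufficiency}

\begin{definition}
A sequence of non-empty compact convex sets $\mathcal F_n\subseteq C_n$ is a
\emph{stable alternative} if there is an interior state $\omega\in C$ such that
each $\mathcal F_n$ is closed under permutations and under replacing a system by
$\omega$.
\end{definition}

For an interior state $\sigma$ the sets $\{\sigma^{\otimes n}\}$ form a stable
alternative. So do the families of density matrices considered by Brand\~ao and
Plenio \cite{BP}. We can now prove the main result.

\begin{theorem}\label{thm:stein}
Let $C$ be a finite dimensional state space with a composition rule, let $\rho$
be an interior state, and let $(\mathcal F_n)$ be a stable alternative. Then for
every $\varepsilon\in(0,1)$,
\[
-\ln\beta_\varepsilon(\rho^{\otimes n}\Vert\mathcal F_n)
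=\inf_{\tau\in\mathcal F_n}D_M(\rho^{\otimes n}\Vert\tau)+o(n).
\]
\end{theorem}

\begin{proof}
Write $\beta_\varepsilon$ for the error probability and $D_n$ for the infimum.
Choose $\lambda>1$ such that $s\leq\lambda\omega$ for all $s\in C$. Since
$\omega^{\otimes n}\in\mathcal F_n$ we have $\beta_\varepsilon>0$ and
$D_n\leq n\ln\lambda$.

\emph{Step 1. The level does not matter.} Let
$\varepsilon,\varepsilon',\delta\in(0,1)$. Choose $\eta$ with
$(1-2\eta)/(1+2\eta)\geq1-\varepsilon$, and choose $R$ and $\theta$ according to
Theorem \ref{thm:blur}. Let $T$ be an optimal test for $\beta_{\varepsilon'}$.
The corresponding function $f_n$ satisfies $f_n(0)\geq1-\varepsilon'$, and its
gradient is bounded by (\ref{eq:bounds}). Hence there is a constant $c>0$ such
that $T(\Omega_n)\geq c$ for all large $n$. Define
\[
T'(\tau)=\frac{T(B_n\tau)}{(1+2\eta)\,T(\Omega_n)} .
\]
This functional is linear and non-negative on $P_n$. For large $n$ Theorem
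\ref{thm:blur} shows that $T'\leq1$ on $C_n$, so that $T'$ is a test, and that
$T'(\rho^{\otimes n})\geq1-\varepsilon$.

Let $\tau\in\mathcal F_n$. In the definition of $L\tau$ we may bound
$\rho^{\otimes2m}$ by $\lambda^{2m}\omega^{\otimes2m}$ and drop the restriction
to $\mathcal E$. This gives $L\tau\leq\lambda^{2m}\tau'$, where $\tau'$ is a
mixture of states obtained from $\tau$ by permutations and replacements by
$\omega$. Thus $\tau'\in\mathcal F_n$. The map $A_{1-\delta,\xi}$ replaces a
system with probability $\delta$ by a state that is bounded by $\lambda\omega$.
Hence $A_{1-\delta,\xi}^{\otimes n}\tau'\leq(1-\delta+\delta\lambda)^n\tau''$ with
$\tau''\in\mathcal F_n$. It follows that
\[
\beta_\varepsilon\leq c^{-1}\lambda^{2m}(1+\delta\lambda)^n\beta_{\varepsilon'}
\]
for large $n$. Therefore
$\limsup\frac1n\ln(\beta_\varepsilon/\beta_{\varepsilon'})\leq\delta(\lambda+2\ln\lambda)$.
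As $\delta$ is arbitrary and the two levels can be interchanged,
\begin{equation}\label{eq:level}
\ln\beta_\varepsilon=\ln\beta_{\varepsilon'}+o(n).
\end{equation}

\emph{Step 2. An upper bound for small $\varepsilon'$.} Using an optimal test and
its complement as a measurement we get
\begin{equation}\label{eq:weak}
D_n\geq-(1-\varepsilon')\ln\beta_{\varepsilon'}-\ln2 .
\end{equation}
Combine this with (\ref{eq:level}) and $D_n\leq n\ln\lambda$, and let
$\varepsilon'\to0$. This gives $-\ln\beta_\varepsilon\leq D_n+o(n)$.

\emph{Step 3. A lower bound for large $\varepsilon'$.} Let $0<\gamma<\ln\lambda$
and put $1-\varepsilon'=\gamma/(2\ln\lambda)$. We will show that
$\beta_{\varepsilon'}\leq2e^{\gamma n-D_n}$ for large $n$. We may assume that
$D_n>\gamma n$. Let $\tau\in\mathcal F_n$. The state
$\bar\tau=(\tau+\omega^{\otimes n})/2$ lies in $\mathcal F_n$, so some measurement
turns $\rho^{\otimes n}$ and $\bar\tau$ into distributions $p$ and $q$ with
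$\sum p_i\ln(p_i/q_i)\geq D_n-1$. Here $p_i\leq2\lambda^nq_i$. Let $S$ be the set
of outcomes with $p_i\geq e^{D_n-\gamma n}q_i$. Then
\[
D_n-1\leq p(S)\ln(2\lambda^n)+D_n-\gamma n ,
\]
so $p(S)\geq1-\varepsilon'$ once $n$ exceeds a bound that does not depend on
$\tau$. The test that accepts on $S$ has value at most
$2q(S)\leq2e^{\gamma n-D_n}$ at $\tau$. The admitted tests and the set
$\mathcal F_n$ are compact and convex, so by the minimax theorem a single test
achieves this bound for all $\tau$. Now (\ref{eq:level}) and $\gamma\to0$ give
$-\ln\beta_\varepsilon\geq D_n-o(n)$.
\end{proof}

For complex density matrices with the usual tensor product this is a form of the
generalized Stein's lemma of \cite{HY,Lami}, restricted to $\rho$ of full rank.

Products of measurements are measurements, so the sequence
$D_M(\rho^{\otimes n}\Vert\sigma^{\otimes n})$ is superadditive. We can therefore
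define the \emph{information divergence} of a composition rule by
\begin{equation}\label{eq:D}
D(\rho\Vert\sigma)=\lim_{n\to\infty}\frac1nD_M(\rho^{\otimes n}\Vert\sigma^{\otimes n}).
\end{equation}
It is the best growth rate per copy for a gambler who bets on joint measurements
at odds that are fair for $\sigma$.

\begin{corollary}\label{cor:stein}
For any composition rule, any interior state $\rho$, any state $\sigma$ and any
$\varepsilon\in(0,1)$,
\[
\lim_{n\to\infty}-\frac1n\ln\beta_\varepsilon(\rho^{\otimes n}\Vert\sigma^{\otimes n})
=D(\rho\Vert\sigma).
\]
\end{corollary}

\begin{proof}
For interior $\sigma$ this follows from Theorem \ref{thm:stein}. If $\sigma$ lies
on the boundary then some test $\phi$ has $\phi(\sigma)=0<\phi(\rho)$, so
$D(\rho\Vert\sigma)=\infty$. Accepting when $\phi$ responds on at least one copy
shows that $\beta_\varepsilon=0$ for large $n$.
\end{proof}

In this setting the relative entropy of Short and Wehner \cite{SW} thus exists
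and does not depend on the level. It also satisfies a sufficiency condition.
Call an affine map $\Phi:C\to C$ \emph{compatible} if $\Phi^{\otimes n}$ preserves
$P_n$ for all $n$. Measurements can be pulled back along such a map, so $\Phi$
does not increase $D$. If another compatible map recovers $\rho$ and $\sigma$ then
$D(\Phi\rho\Vert\Phi\sigma)=D(\rho\Vert\sigma)$. For the minimal and the maximal
tensor product every affine map is compatible, and we get the sufficiency
condition of \cite{Har} on every state space. This does not contradict
\cite{Har}, because $D$ need not be a Bregman divergence.

The rescaling in Step 1 uses that every affine map from $C_n$ to $[0,1]$ is
allowed as a test. Some assumption of this kind is necessary, so the strong
converse is not a formal consequence of superadditivity.

\begin{example}
Let $\rho$ and $\sigma$ be non-commuting density matrices of full rank, and use the
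quantum composition rule. Their single copy measured divergence $D_M$ is strictly
smaller than $D$ \cite{BFT}. Consider an observer who divides the copies into
blocks and measures the blocks independently. Assume that the result for any block
of more than one copy is lost with probability $1/2$. For $\varepsilon>1/2$ a single
block achieves the exponent $D$. On the other hand every available measurement has
divergence at most $n\max\{D_M,D/2\}$. As in (\ref{eq:weak}) the exponent is at most
$\max\{D_M,D/2\}/(1-\varepsilon)$, which is smaller than $D$ for small $\varepsilon$.
\end{example}

The proof uses that $\rho$ can be displaced in all directions. We do not know
whether Corollary \ref{cor:stein} holds for every composition rule when $\rho$ lies
on the boundary.

\section{Cost of formation in the minimal tensor product}

An inequality $\rho_n\leq e^{nr}\sigma^{\otimes n}$ means that the equilibrium state
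$\sigma^{\otimes n}$ is a mixture in which $\rho_n$ has weight $e^{-nr}$. Then
$\rho_n$ can be produced from a classical battery holding $nr$ units of free energy
by an affine map that sends equilibrium to equilibrium.

\begin{definition}
The \emph{cost of formation} $W(\rho\Vert\sigma)$ is the infimum of the numbers $r$
for which there are states $\rho_n\in C_n$ with
$\Vert\rho_n-\rho^{\otimes n}\Vert\to0$ and $\rho_n\leq e^{nr}\sigma^{\otimes n}$ for
large $n$.
\end{definition}

In this section copies are combined by the minimal tensor product, and $\rho$ and
$\sigma$ are interior states. A \emph{common decomposition} consists of states $s_j$
and probability vectors $p$ and $q$ with $\rho=\sum p_js_j$ and $\sigma=\sum q_js_j$.
For density matrices this is Matsumoto's reverse test \cite{Mat}. We write
$D(p\Vert q)=\sum p_j\ln(p_j/q_j)$, and we omit terms with $p_j=q_j=0$.

\begin{proposition}\label{prop:cost}
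For the minimal tensor product and interior states,
\[
W(\rho\Vert\sigma)=\min D(p\Vert q)=\max u(\rho).
\]
The minimum is over common decompositions, and the maximum is over affine functions
$u$ and $w$ with $e^u\leq w$ on $C$ and $w(\sigma)=1$. In a minimizing decomposition
all ratios $p_j/q_j$ are positive and finite.
\end{proposition}

\begin{proof}
For any decomposition and any such pair $u,w$, Jensen's inequality gives
\begin{equation}\label{eq:dual}
u(\rho)\leq D(p\Vert q)+\ln\sum_jq_je^{u(s_j)}\leq D(p\Vert q),
\end{equation}
and equality forces $p_j=q_je^{u(s_j)}$. By Carath\'eodory's theorem in
$V\times V\times\R$ it is enough to consider decompositions with at most $2d+3$ terms,
so the minimum is attained by lower semicontinuity.

If unnormalized weights are allowed, the infimum of $\sum p_j\ln(p_j/q_j)$ is a convex
and positively homogeneous function on $P_1\times P_1$ that is finite on the interior.
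At $(\rho,\sigma)$ it has a linear support of the form $(x,y)\mapsto u'(x)-w'(y)$.
Evaluating at $(as,s)$ gives $au'(s)-w'(s)\leq a\ln a$ for all $a>0$ and $s\in C$, which
means that $e^{u'-1}\leq w'$. Put $w=w'/w'(\sigma)$ and $u=u'-1-\ln w'(\sigma)$. Then
$u(\rho)\geq u'(\rho)-w'(\sigma)$, so the maximum equals the minimum.

Conditioning $p^{\otimes n}$ on the sequences whose log-likelihood ratio is at most
$n(D(p\Vert q)+\gamma)$, for small $\gamma>0$, shows that $W\leq D(p\Vert q)$.
Conversely, let $\rho_n$ and $r$ be as in the definition of $W$. Write
$\rho_n=\E[s_1\otimes\dots\otimes s_n]$ with random states $s_i$. On each copy, measure
a bounded unbiased estimator of $u$. By Chebyshev's inequality the sample mean is close
to $\frac1n\sum u(s_i)$ in probability. It is also close to $u(\rho)$, because
$\Vert\rho_n-\rho^{\otimes n}\Vert\to0$. Hence
\[
e^{nr}\geq w^{\otimes n}(\rho_n)\geq\E\Big[\exp\sum_iu(s_i)\Big]\geq e^{nu(\rho)-o(n)},
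\]
and $W\geq u(\rho)$.
\end{proof}

The next proof uses Hirschman's form of the three lines theorem \cite{Hir}, which has
been applied to quantum entropies in \cite{SBT}.

\begin{lemma}\label{lem:phase}
Assume that $D(\rho\Vert\sigma)=W(\rho\Vert\sigma)$, and put $r_j=p_j/q_j$ for a
minimizing decomposition. Then for every $t\in\R$ there is an affine function
$\ell:C\to\mathbb C$ with $|\ell|\leq1$ and $\ell(s_j)=r_j^{it}$ for all $j$.
\end{lemma}

\begin{proof}
On the complexification of $V$ define the norm
$N(x)=\inf\{\sum|c_k|:x=\sum c_ks'_k,\ s'_k\in C\}$. Its dual unit ball consists of the
functionals that are bounded by 1 on $C$. Put $S(z)=\sum p_jr_j^{-z}s_j$, so that
$N(S(it))\leq1$. If $N(S(it))=1$ then a norming functional has the required values.
Assume therefore that $N(S(it_0))<1$ for some $t_0$, which must be non-zero.

Let $T$ be an optimal test for $\beta_{1/2}(\rho^{\otimes n}\Vert\sigma^{\otimes n})$ and
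put $G(z)=T(S(z)^{\otimes n})$. Since $T$ maps product states into $[0,1]$ we have
\[
G(0)\geq\tfrac12,\qquad|G(z)|\leq N(S(z))^n,\qquad|G(1+it)|\leq T(\sigma^{\otimes n}).
\]
Consider the strip $-a\leq\mathrm{Re}\,z\leq1$ with $a>0$, where $G$ is bounded. Harmonic
measure at 0 gives mass $a/(1+a)$ to the right boundary. On the left boundary it has
density
\[
k_a(t)=\frac{\sin\frac{\pi a}{1+a}}
{2(1+a)\big(\cosh\frac{\pi t}{1+a}-\cos\frac{\pi a}{1+a}\big)} .
\]
We apply subharmonicity of $\ln|G|$, divide by $n$ and use Corollary \ref{cor:stein} to get
\[
\frac a{1+a}D(\rho\Vert\sigma)\leq\int\ln N(S(-a+it))\,k_a(t)\dd t .
\]
The logarithm is at most $\ln\sum p_jr_j^a=aD(p\Vert q)+O(a^2)$, which is non-negative.
For small $a$ it is at most some $-\kappa<0$ on a fixed interval $I$ around $t_0$ that
stays away from 0. Dividing by $a$ and letting $a\to0$ gives
\[
D(\rho\Vert\sigma)\leq D(p\Vert q)-\kappa\int_I\frac{\pi\dd t}{4\sinh^2(\pi t/2)}
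<W(\rho\Vert\sigma),
\]
which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:simplex}
Let copies of $C$ be combined by the minimal tensor product. Then
$D(\rho\Vert\sigma)=W(\rho\Vert\sigma)$ for all interior states $\rho$ and $\sigma$ if and
only if $C$ is a simplex.
\end{theorem}

\begin{proof}
On a simplex both quantities equal the Kullback--Leibler divergence. Assume conversely
that they always agree.

We first show that $C$ is a polytope. In a minimizing decomposition we can merge terms
with the same ratio, so we may assume that the $r_j$ are distinct. For $j\neq k$ choose
$t$ with $r_j^{it}=-r_k^{it}$ and let $\ell$ be as in Lemma \ref{lem:phase}. The test
$(1+\mathrm{Re}(r_j^{-it}\ell))/2$ shows that $s_j$ and $s_k$ are mutually singular. Thus
every pair of interior states has a common decomposition into pairwise mutually singular
states. Such states have distance 2 from each other, so their number is bounded. Since
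the sets of states and of tests are compact, the property extends to all pairs of states.
Two different extreme points must both occur in any common decomposition of that pair, so
they are mutually singular. Hence there are only finitely many extreme points.

By avoiding countably many hyperplanes we can choose an affine function $u$ whose values
on each affinely independent set of vertices are linearly independent over the rationals.
The affine functions $w$ with $w\geq e^u$ at all vertices form a non-empty polyhedron that
contains no line. Let $w$ be an extreme point of this polyhedron. Then $w=e^u$ at $d+1$
affinely independent vertices $s_0,\dots,s_d$, and $w\geq e^u$ on $C$ by convexity. Put
\[
q_j=\frac1{d+1},\qquad\sigma=\sum q_js_j,\qquad
p_j=\frac{q_je^{u(s_j)}}{w(\sigma)},\qquad\rho=\sum p_js_j .
\]
These states are interior. The functions $u-\ln w(\sigma)$ and $w/w(\sigma)$ give equality
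in (\ref{eq:dual}), so the decomposition is minimizing.

Any $s\in C$ can be written as $\sum\alpha_js_j$ with real coefficients of sum 1. Lemma
\ref{lem:phase} gives $|\sum\alpha_je^{itu(s_j)}|\leq1$ for all real $t$. By Kronecker's
theorem the vectors $(e^{itu(s_j)})_j$ are dense in the torus, so $\sum|\alpha_j|\leq1$.
Therefore all $\alpha_j$ are non-negative, and $C$ is the simplex spanned by
$s_0,\dots,s_d$.
\end{proof}

\end{document}
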